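# The Path Coloring Problem and the Price of Estimating Sparse Hessian Matrices Directly

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Hessian matrix can be estimated from gradient differences by partitioning its columns into groups. A direct method needs $\chi_\pi$ groups and a substitution method needs $\chi_o$, where $\chi_\pi$ and $\chi_o$ are the path (star) and cyclic (acyclic) chromatic numbers of the adjacency graph. Coleman and Cai asked how large $\chi_\pi/\chi_o$ can be. When $\chi_o\le k$, the largest possible value of $\chi_\pi$ is known to lie between $k(k+1)/2$ and $2k^2-k$.

We show that for $k\ge3$ it is at least $\frac{31}{16}k^2-10k$, so the leading constant of the upper bound can be reduced by at most one part in 32. If the $k$ groups come from a lower triangular substitution method, the largest value is exactly $k^2$ for $k\ge 3$. We also show that the largest ratio over graphs of order $n$ is $n^{1/3}$, up to logarithmic factors.

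## 1. Introduction

Suppose that the Hessian matrix $H=\nabla^2f(x)$ of a function $f:R^n\to R$ has a known sparsity pattern, including the diagonal. One additional gradient evaluation gives the approximation

$$Hd\approx\nabla f(x+d)-\nabla f(x),$$

and we wish to recover $H$ from few such products. Throughout this paper the directions $d$ come from a **partition** of the columns, with one direction for each group. We represent the pattern by its adjacency graph $G$. All colorings give different colors to adjacent vertices.

Powell and Toint [1979] introduced two ways to use the symmetry of $H$. A direct method reads each entry from a single component of a difference. A substitution method may also use entries found earlier. Coleman and Moré [1984] showed that direct methods correspond to *path colorings*, in which no path on four vertices is 2-colored. Coleman and Cai [1984] showed that substitution methods correspond to *cyclic colorings*, in which no cycle is 2-colored. Graph theorists call these star and acyclic colorings. The least numbers of colors are denoted by $\chi_\pi(G)$ and $\chi_o(G)$.

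Substitution allows roundoff errors to accumulate, and the ratio $\chi_\pi/\chi_o$ is the price of avoiding it. Coleman and Cai observed that the ratio approaches 2 on band graphs, and asked how large it can be. Define

$$\Phi(k)=\max\{\chi_\pi(G):\ G\text{ finite},\ \chi_o(G)\le k\}.$$

The best bounds that we know of are due to Albertson, Chappell, Kierstead, Kündgen, and Ramamurthi [2004].

**Theorem 1.1** (Albertson et al.). Every cyclic $k$-coloring can be refined to a path coloring with at most $2k^2-k$ colors. There are graphs of treewidth $k-1$, and hence with $\chi_o\le k$, for which $\chi_\pi=k(k+1)/2$.

Thus the ratio is unbounded, but $\Phi(k)$ is known only within a factor of about 4. One might expect bounded treewidth to be the worst case. Axenovich, Dörr, Rollin, and Ueckerdt [2018] show that it is for several related parameters, among them the number of induced star forests needed to cover the edges.

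Our main purpose is to show that the upper bound is in fact nearly correct. For $k\ge3$,

$$\max\left\{\tfrac{31}{16}k^2-10k,\ \ 3\tbinom k2+\lceil k/2\rceil\right\}\ \le\ \Phi(k)\ \le\ 2k^2-2k. \tag{1.1}$$

In particular $\Phi(3)$ is 11 or 12, whereas Theorem 1.1 gives $6\le\Phi(3)\le15$. The proof also determines, up to an additive constant, how finely a single group must be split to obtain a direct method: $2k-2$ parts always suffice, and $2k-10$ may be necessary.

The question can also be read in terms of the order $n$ of the matrix. The random graphs of Fertin, Raspaud, and Reed [2004], together with the maximum degree bound of Alon, McDiarmid, and Reed [1991], give a ratio of about $n^{1/9}$. We show that the correct exponent is $1/3$.

Section 2 introduces the basic tools and applies them to lower triangular substitution, for which the worst case is exactly $k^2$. Section 3 proves the lower bound in (1.1). Section 4 treats graphs of given order, and Section 5 discusses the remaining gap.

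## 2. Path Colorings and a Universal Graph

Two colorings will usually be present at once. The groups $V_1,\dots,V_k$ of the cyclic coloring will be called *classes*, and the word *color* will refer to a second coloring $\psi$.

**Definition.** A vertex $v$ *sees* a neighbor $u$ if no other neighbor of $v$ has color $\psi(u)$.

In matrix terms, $H_{vu}$ can be read directly from row $v$. The following form of the Coleman–Moré characterization also underlies the orientation arguments of Albertson et al.

**Lemma 2.1.** A coloring is a path coloring if and only if, on every edge, at least one end sees the other.

**Proof.** An edge is the middle edge of a 2-colored path on four vertices exactly when neither end sees the other. •

The upper bound in (1.1) follows from the argument of Albertson et al., with a saving of one color in each class.

**Theorem 2.2.** Let $k\ge2$. Every cyclic $k$-coloring of a finite graph can be refined to a path coloring with at most $2k-2$ colors on each class.

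**Proof.** Root each tree of the forest induced by $V_r\cup V_s$, for all $r\ne s$. Form a graph on $V_r$ by joining each vertex to its grandparents in these forests. This graph is a union of $k-1$ forests, so each of its subgraphs has a vertex of degree at most $2k-3$. It can therefore be colored with $2k-2$ colors. Use separate colors for different classes. Every vertex now sees each of its parents, and Lemma 2.1 applies. •

For lower bounds it is convenient to work in one infinite graph. Fix $k\ge3$, and consider a graph with $k$ classes, whose vertices we call *old*.

**Definition.** An *extension* consists of finitely many new vertices, each assigned to a class, and finitely many new edges. Each new edge has a new end and joins different classes. For every pair $\{r,s\}$ we require that

i) the new vertices of classes $r$ and $s$ induce a forest, and

ii) each tree of this forest has at most one edge to the old vertices of classes $r$ and $s$.

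The old ends of the new edges are the *anchors*.

Let $G_0$ be empty. Obtain $G_{i+1}$ by adding a countably infinite number of copies of every extension of $G_i$, with disjoint sets of new vertices. Let $\Gamma$ be the union of the $G_i$. By i) and ii), no cycle of $G_{i+1}$ within two classes can contain a new vertex. Hence the classes form a cyclic $k$-coloring of the countable graph $\Gamma$.

If every finite subgraph of $\Gamma$ has a path coloring with at most $t$ colors, then so does $\Gamma$, by König's infinity lemma. The same holds for path colorings with at most $t$ colors on each class, since these can be drawn from a fixed set of $kt$ colors. It therefore suffices to prove our lower bounds for $\Gamma$.

**Lemma 2.3.** Let $\psi$ be a path coloring of $\Gamma$ with finitely many colors.

(a) Every extension of $\Gamma$ has a copy inside $\Gamma$, with the same anchors, such that whenever a new vertex $v$ is joined to an anchor $b$,

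$$v\text{ sees }b,\qquad\text{and}\qquad \psi(v)\ne\psi(u)\text{ for every }u\text{ seen by }b. \tag{2.1}$$

(b) No color occurs in two classes.

**Proof.** The anchors lie in some $G_i$, so $\Gamma$ contains infinitely many copies of the extension with disjoint sets of new vertices. Each anchor sees at most one vertex of each color. Hence in some copy no anchor sees a new vertex. In this copy $v$ sees $b$, by Lemma 2.1. If $b$ sees $u$, then $u\ne v$, and so $\psi(u)\ne\psi(v)$.

For (b), take two vertices in different classes and join both to a new vertex of a third class. By (a) it sees both, so their colors differ. •

Albertson et al. similarly use many copies to fix the direction of an edge. The device in (b) is the one used by Coleman and Cai to prove NP-completeness.

As a first application, call a coloring *triangular* if the vertices can be ordered so that the earlier neighbors of each vertex lie in different classes. These are the colorings used in lower triangular substitution. Equivalently, they are the colorings of the graphs produced by Coleman and Cai's algorithm *add_edge*, over all orderings.

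**Theorem 2.4.** For $k\ge3$, the largest value of $\chi_\pi(G)$ over finite graphs with a triangular $k$-coloring is exactly $k^2$.

**Proof.** Give each class $k$ colors of its own, and color the vertices in order. When coloring $z$, avoid the color of every $y$ in the same class for which there is a path $z,v,y$ with $z>v>y$. There are at most $k-1$ choices of $v$, and at most one $y$ for each, so a color is available. Every vertex $v$ then sees each earlier neighbor $y$, because its other neighbors in the class of $y$ come after $v$. Thus $\chi_\pi(G)\le k^2$.

For the lower bound, build $\Gamma'$ in the same way as $\Gamma$, using only extensions with one new vertex. Ordering by stage shows that the classes form a triangular coloring of each finite subgraph. The compactness argument holds for $\Gamma'$, as does Lemma 2.3 restricted to these extensions.

Suppose that class $r$ has only $j\le k-1$ colors, represented by $u_1,\dots,u_j$. By (2.1) there are vertices $y_1,\dots,y_j$, in distinct classes other than $r$, such that $y_i$ sees $u_i$. Join a new vertex of class $r$ to all the $y_i$. By (2.1) its color differs from every $\psi(u_i)$, a contradiction. So each class has at least $k$ colors, and Lemma 2.3(b) completes the proof. •

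## 3. The Path Chromatic Number

General cyclic colorings can be almost twice as expensive to replace as triangular ones.

**Theorem 3.1.** For $k\ge3$ there is a finite graph with a cyclic $k$-coloring such that every path coloring uses

(a) at least $3\binom k2+\lceil k/2\rceil$ colors,

(b) at least $\frac{31}{16}k^2-10k$ colors, and

(c) at least $2k-10$ colors on some class.

Fix a path coloring $\psi$ of $\Gamma$ with finitely many colors. We will prove the three bounds for $\psi$. Compactness then gives a finite subgraph for each bound, and their union proves the theorem. Extensions are always placed in $\Gamma$ as in Lemma 2.3(a).

The upper bound in (1.1) is $4\binom k2$, so we try to charge four colors to each pair of classes. We begin by *settling* some pairs, one at a time.

To settle $\{r,s\}$, choose a *witness* in $V_r$ together with some colors of vertices that it sees in $V_s$, and do the same with $r$ and $s$ exchanged. The chosen colors become *spent*, and no color may be spent twice. A color that is not spent is *fresh*, as is a vertex with such a color. Let $\tau_r$ be the number of fresh colors on $V_r$.

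We adopt the following convention. **For each settled pair $\{r,s\}$, every new vertex of class $s$ is joined to the witness in $V_r$, and vice versa. No other new edges join classes $r$ and $s$.** Conditions i) and ii) then hold for the settled pairs. By (2.1) and Lemma 2.3(b), every new vertex is fresh. In particular, each class $r$ contains a fresh vertex $w_r$ at every stage.

Say that $s$ is *rigid toward* $r$ if no vertex of $V_s$ sees two fresh vertices of $V_r$.

**Lemma 3.2.** Let $s$ be rigid toward $r$, and suppose that $y\in V_s$ sees a fresh vertex $w\in V_r$. Then every other fresh neighbor $x\in V_r$ of $y$ sees $y$.

**Proof.** By rigidity $y$ does not see $x$. Apply Lemma 2.1. •

**Proof of Theorem 3.1(a).** Suppose that $\{r,s\}$ is unsettled and that some vertex of $V_r$ sees two fresh vertices of $V_s$. Settle the pair by spending those two colors and $\psi(w_r)$. A witness in $V_s$ that sees $w_r$ exists by (2.1). Repeat as long as possible. At the end, each of the $e$ unsettled pairs is rigid in both directions.

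Let $s$ belong to $m\ge1$ unsettled pairs. Take $2m$ new vertices of class $s$. By Walecki's classical construction, the complete graph on them decomposes into $m$ Hamiltonian paths. Assign one path to each unsettled pair $\{r,s\}$, subdivide its edges by new vertices of class $r$, and join its first vertex to $w_r$. These subdivided paths form an extension.

The first vertex of each path sees $w_r$. By Lemma 3.2 and induction, every later vertex sees its predecessor. The two neighbors of a subdividing vertex on its path therefore have different colors, and so $\tau_s\ge2m$.

If $z$ classes belong to no unsettled pair, the number of colors is at least

$$3\left(\tbinom k2-e\right)+4e+z=3\tbinom k2+e+z.$$

Since $2e+z\ge k$, we have $e+z\ge\lceil k/2\rceil$. •

Before proving (b), let us see informally how a pair that is rigid in only one direction can contribute four colors. Let $s$ be rigid toward $r$, and consider the following tree.

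```
                      Z         U
                      |         |
  w_r ----- y ------- x ------- y'
```

The vertex $x$ and the set $U$ lie in class $r$, while $y$, $y'$, and the set $Z$ lie in class $s$. All vertices except $w_r$ are new. The vertex $x$ is joined to all of $Z$, and $y'$ to all of $U$.

We call $(x,U)$ a *plug* and $(y,y',Z)$ a *socket*. The plug *fails* if $\psi(x)$ occurs on $U$, and in that case the socket is *live*. Lemma 3.2 shows that $x$ sees $y$. If the plug fails, then $y'$ does not see $x$, so $x$ sees $y'$ as well. Hence

$$\psi(y)\notin\psi(Z\cup\{y'\})\ \text{ always},\qquad \psi(y')\notin\psi(Z)\ \text{ if the socket is live}. \tag{3.1}$$

Thus the coloring may repeat a color in class $r$, but it then faces a new constraint in class $s$. We will arrange the trees so that each failure lowers one of our bounds by one and raises another by one.

**Proof of Theorem 3.1(b) and (c).** Start again with no settled pairs. This time settle a pair only if it is rigid in neither direction, and spend two colors in each of its classes. Repeat as long as possible.

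For each unsettled pair, choose as its *owner* a member that is rigid toward the other. Let $S$ be the set of classes that own a pair, and let $R$ be the set of remaining classes. Each $s\in S$ sets aside two of its pairs as *auxiliary*, or one if it owns only one. The other unsettled pairs are *working* pairs. Let $m_r$ be the number of working pairs containing $r$, and put $D=2\cdot k!$.

We construct a single extension. Each class $r$ with $m_r\ge1$ receives $D$ disjoint *blocks* of new vertices. Within the blocks we designate plugs and sockets, which will be connected at the end.

*Blocks for $s\in S$.* Put $m=m_s$, and number the working pairs containing $s$ from $0$ to $m-1$. A block consists of $2m$ disjoint cells $X_i$, indexed modulo $2m$. Cell $X_i$ is assigned to pair $i\bmod m$. Let

$$L_i=X_{i+1}\cup\dots\cup X_{i+m-1}.$$

If $s$ owns the pair, then $X_i=\{y_i,y_i'\}$ and $(y_i,y_i',L_i)$ is a socket for it. Otherwise $X_i=\{x_i\}$ and $(x_i,L_i)$ is a plug for it. Each pair thus receives two disjoint sockets or two disjoint plugs from the block.

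Opposite cells $X_i$ and $X_{i+m}$ need separate treatment. The vertex pairs $\{u,v\}$ with ends in opposite cells form the union of two matchings. If $s$ owns no working pair, they form a single matching. In either case each matching can be assigned a different auxiliary pair $\{r,s\}$ owned by $s$.

For each $\{u,v\}$ in that matching, add a new vertex $x$ of class $r$ and the path $w_r,u,x,v$. By Lemma 3.2, $x$ sees $u$. Hence vertices in opposite cells have different colors.

*Blocks for $r\in R$.* Put $m=m_r$. We use $D/2$ blocks of each of two types.

A block of type A has vertices $x_i$, indexed modulo $m$. The plug for the $i$th working pair is

$$(x_i,\{x_{i+1},\dots,x_{i+\lfloor m/2\rfloor}\}).$$

Each vertex $v$ of the block is absent from exactly $\ell=\lceil m/2\rceil-1$ of these plugs. Choose old fresh vertices $a_1,\dots,a_\ell\in V_r$, not necessarily distinct, that show $\min(\ell,\tau_r)$ different colors. If $\{r,s\}$ is the $j$th pair whose plug omits $v$, add a new vertex of class $s$ joined to $v$ and $a_j$. It sees $a_j$, so $\psi(v)\ne\psi(a_j)$.

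In a block of type B, one working pair is *special*, and the other $h=m-1$ are numbered from $0$ to $h-1$. The block has vertices $x_i$, indexed modulo $2h$, and is empty if $h=0$. Its plugs are

$$(x_i,\{x_{i+1},\dots,x_{i+h-1}\})\ \text{ for pair } i\bmod h,\qquad 0\le i<2h,$$

$$(x_i,\{x_{i+h}\})\ \text{ for the special pair},\qquad 0\le i<h.$$

Each working pair containing $r$ is made special in $D/(2m)$ blocks.

*Connections.* Let $\{r,s\}$ be a working pair owned by $s$. It has $2D$ sockets. If $r\in S$, it also has $2D$ plugs. If $r\in R$, the number of plugs is

$$\frac D2+\frac{D}{2m_r}\bigl(2(m_r-1)+(m_r-1)\bigr)<2D.$$

In this case we make up the difference with plugs $(x,\emptyset)$ on further new vertices; these never fail. Match the plugs to the sockets arbitrarily, and connect each matched plug and socket by the tree shown above.

The plugs and sockets of any one pair are mutually disjoint. They also avoid the vertices joined through that pair to the anchors $a_j$. Thus, for each working or auxiliary pair, the new vertices induce disjoint trees with at most one anchor edge each. We have therefore constructed an extension.

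*Counting colors.* For a block $B$, let $F(B)$ be its number of failed plugs and $A(B)$ its number of live sockets.

In a block of class $s\in S$, select every $y_i$, every $y_i'$ whose socket is live, and every $x_i$ whose plug does not fail. Any two selected vertices have different colors. Within a cell this follows from (3.1), and opposite cells were treated above. In every other case, one vertex lies in $L_i$ and the other in $X_i$ for some $i$, and we use (3.1) or the fact that the plug does not fail. All selected vertices are fresh, so

$$\tau_s\ge2m_s+A(B)-F(B). \tag{3.2}$$

In a block of class $r\in R$, any two vertices occur as $x$ and a member of $U$ in some plug $(x,U)$. Deleting the vertex $x$ of each failed plug therefore leaves vertices of distinct colors.

In type A, the vertices are fresh and avoid the colors of $a_1,\dots,a_\ell$. These anchors thus do not exhaust the fresh colors, so by their choice they show $\ell$ different colors. For types A and B respectively, we obtain

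$$\tau_r\ge \ell+m_r-F(B)\ge\tfrac32m_r-1-F(B),\qquad \tau_r\ge2m_r-2-F(B). \tag{3.3}$$

Let $F_r$ and $A_r$ be the averages of $F$ and $A$ over the blocks of class $r$, taken to be zero if $m_r=0$. Averaging (3.2) and (3.3) gives

$$\tau_s\ge2m_s+A_s-F_s\quad(s\in S),\qquad \tau_r\ge\tfrac74m_r-\tfrac32-F_r\quad(r\in R). \tag{3.4}$$

Failed plugs correspond one-to-one to live sockets, so

$$\sum_{s\in S}A_s=\sum_{r\in R\cup S}F_r. \tag{3.5}$$

Suppose that there are $p$ settled pairs and $q$ working pairs. Then $\sum_rm_r=2q$ and $p+q\ge\binom k2-2|S|$. Every working pair has an owner, so $\sum_{r\in R}m_r\le|R||S|\le k^2/4$. By Lemma 2.3(b), (3.4), and (3.5), the number of colors is

$$\begin{aligned}4p+\sum_r\tau_r&\ge4(p+q)-\tfrac14\sum_{r\in R}m_r-\tfrac32|R|\\&\ge2k(k-1)-8|S|-\tfrac1{16}k^2-\tfrac32|R|\ \ge\ \tfrac{31}{16}k^2-10k.\end{aligned}$$

This proves (b).

For (c), note that a class has two spent colors for each settled pair containing it. If $S$ is empty, every class has $2k-2$ spent colors. Otherwise (3.4) and (3.5) give $\sum_{s\in S}\tau_s\ge2\sum_{s\in S}m_s$. The auxiliary pairs have at most $4|S|$ members, counted with multiplicity. The classes in $S$ therefore carry at least $2(k-1)|S|-8|S|$ colors, and one of them carries at least $2k-10$. •

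## 4. Graphs of Given Order

The compactness argument gives no bound on the size of the examples. How large can the ratio be for a matrix of order $n$? Let $\rho(n)$ be the maximum of $\chi_\pi(G)/\chi_o(G)$ over graphs with $n$ vertices.

**Theorem 4.1.** There are positive constants $c$ and $C$ such that, for all sufficiently large $n$,

$$c\,(n/\ln n)^{1/3}\le\rho(n)\le C\,n^{1/3}(\ln n)^{4/3}.$$

The upper bound is close to a theorem of Iacono, Micek, Morin, and Reed [2024]. For graphs of fixed degeneracy they obtain a more restrictive coloring with $O(n^{1/3}\log n)$ colors. We borrow their layers and their treatment of vertices of large degree, but we need a bound that is linear in $\chi_o$. The main new assertion is the lower bound.

**Proof.** *Lower bound.* Let $k$ be large. Form a *core* with classes $V_r=\{v_{r,s}:s\ne r\}$, where $1\le r,s\le k$, by joining each $v_{r,s}$ to all of $V_s$. Any two classes induce a tree with central edge $(v_{r,s},v_{s,r})$.

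Add a further class of $N=\lceil k^3\ln k\rceil$ *outer* vertices. Join each to one vertex of every $V_r$, making all choices uniformly and independently. The resulting graph has $\chi_o\le k+1$.

Put $M=\lfloor(k-1)^2/8\rfloor$ and $j=\lceil7k\ln k\rceil$. We claim that, with probability tending to one, both of the following hold.

i) For any $M$ disjoint pairs of core vertices, each with its members in different classes, at least $N/20$ outer vertices are adjacent to both members of some pair.

ii) There are no outer vertices $y_1,\dots,y_j$ and core vertices $x_1,\dots,x_j$ such that $x_i$ is adjacent to $y_l$ exactly when $i=l$.

An outer vertex is adjacent to both members of a given pair with probability $\theta=(k-1)^{-2}$. For two disjoint pairs the probability is at most $\theta^2$. It therefore succeeds for some pair with probability at least $M\theta-(M\theta)^2/2\ge1/10$. By Hoeffding's inequality and a union bound, i) fails with probability at most $k^{4M}e^{-N/200}=o(1)$.

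An outer vertex avoids $j-1$ given core vertices with probability at most $e^{-(j-1)/k}$. The vertices in ii) are necessarily distinct, so ii) fails with probability at most $(Nk^2e^{-(j-1)/k})^j=o(1)$. This proves the claim.

Fix a graph satisfying i) and ii), and suppose that it has a path coloring with $t\le k^2/5$ colors. On each central edge one end sees the other, and the color of the end that is seen occurs only once in its class. There are thus at least $\binom k2$ core vertices with this property. Among them we can find $(\binom k2-t)/2\ge M$ disjoint pairs of equal color, each with its members in different classes.

An outer vertex adjacent to both members of such a pair sees neither, and so is seen by both. By i), at least $N/20$ outer vertices are seen by core vertices. By ii), no $j$ of these have the same color. Hence $t\ge N/(20j)\ge k^2/150$.

We conclude that $\chi_\pi\ge k^2/150$, while $\chi_o\le k+1$ and the order is at most $2k^3\ln k$. Take the largest $k$ with $2k^3\ln k\le n$, and add isolated vertices.

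*Upper bound.* Let $\chi_o(G)=k$. Counting the edges in each two-class forest shows that every subgraph has average degree less than $2k$. Put $\Delta=n^{2/3}(\ln n)^{-4/3}$. At most $2kn/\Delta$ vertices have degree greater than $\Delta$. Give each a color of its own, and delete them.

Repeatedly remove, as one layer, all vertices whose current degree is at most $d=4k$. Each layer takes at least half of the remaining vertices, so there are $O(\ln n)$ layers. We color them in reverse order of removal, one color at a time. While a layer $W$ is being colored, every uncolored vertex has at most $d$ neighbors that are colored or lie in $W$.

Say that $y$ is *blind* to a neighbor $x$ if, immediately after $x$ receives its color, $y$ is uncolored and has another neighbor of that color. We maintain the condition that at most $\beta=\sqrt\Delta$ vertices are blind to any one vertex.

Sample the uncolored vertices of $W$ independently with probability $\eta=1/(8d\beta)$. Discard a sampled vertex $z$ if

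1. a neighbor of $z$ is sampled, or
2. another sampled vertex is blind to a colored neighbor of $z$, or
3. more than $\beta$ uncolored neighbors of $z$ have a sampled neighbor other than $z$.

Given that $z$ is sampled, these events have probabilities at most $d\eta$, $d\beta\eta$, and $\Delta d\eta/\beta$, the last by Markov's inequality. Each is at most $1/8$. Some outcome therefore retains at least a fraction $\eta/2$ of the uncolored vertices of $W$. Give the retained vertices a new color. Rule 1 keeps the coloring proper, and rule 3 maintains the condition. Each layer takes $O(k\sqrt\Delta\ln n)$ colors.

Consider an edge $(x,y)$, with $x$ colored first. If $y$ does not see $x$, then $y$ is blind to $x$, and rule 2 ensures that $x$ sees $y$. By Lemma 2.1 we have a path coloring. Restoring the deleted vertices creates no 2-colored path on four vertices, since their colors are not repeated. Hence

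$$\chi_\pi(G)\le 2kn/\Delta+O(k\sqrt\Delta\,\ln^2n)=O\bigl(k\,n^{1/3}(\ln n)^{4/3}\bigr).\quad\bullet$$

## 5. Concluding Remarks

We have compared direct and substitution methods based on a partition of the columns. For $k\ge3$, replacing a lower triangular method with $k$ groups by a direct method costs exactly $k^2$ gradient differences in the worst case. For a general substitution method the worst case lies between $\frac{31}{16}k^2-10k$ and $2k^2-2k$. These lower bounds do not cover methods in which a column may belong to several groups.

We have not determined whether $\Phi(k)/k^2$ tends to 2. The whole loss of $k^2/16$ arises from the classes in $R$. They own no auxiliary pair, so we cannot force opposite vertices of a block to receive different colors. The proof does show that a path coloring of $\Gamma$ with at most $(2-\epsilon)k^2$ colors must satisfy $|R||S|\ge4\epsilon k^2-40k$. Any improvement of the leading constant must therefore treat two large sets of classes differently. By Theorem 3.1(c), it cannot come from a better uniform bound on the number of colors in each class.
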